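# The Computational Price of Optimizing for the Future in Non-Stationary MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Prognosticator (Chandak et al., 2020) extrapolates each policy's performance from past episodes and follows the gradient of the forecast. We determine how much this or any other method can achieve when performance is concave in the policy parameters and $\alpha$-Hölder in time. The agent deploys policies from a class of arbitrary dimension that has $p$ bounded derivatives, bounded capacity, and action probabilities bounded below. The horizon and the second moment of the return are bounded. Over $N$ episodes, the optimal lifelong regret has order $N^{(\sigma+1)/(2\sigma+1)}$. With unlimited computation, $\sigma=\alpha$. In polynomial time, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$,
$$\sigma=\max\{\min(\alpha,2),\ \alpha(1-1/p)\}.$$
The same lower bound holds unconditionally for agents that make at most $2^{N/2}$ black-box evaluations of the policy. Thus, for twice differentiable policies, efficient forecasting improves on the rate of restarted online policy gradient only when $\alpha>4$, and it then recovers exactly half of the smoothness.

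## 1. Introduction

An agent that fits its policy to past episodes lags behind a drifting environment. Chandak et al. (2020) proposed to remove this lag without modeling the environment. Their algorithm, Prognosticator, estimates how a candidate policy would have performed in each past episode, extrapolates this univariate time series, and differentiates the result. They observed that extrapolation gives some episodes negative weight. Their guarantees concern the forecast for a fixed policy in a stationary environment.

Negative weights have a computational side effect. Even when every episode's objective is concave, a signed combination of these objectives need not be. A forecast can then be accurate for every policy while its gradient is misleading. One might hope that a better optimizer would repair this, which leads to our question: *how much of the accuracy of a performance forecast can an efficient agent turn into reward?*

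We answer this question up to constant factors for concave performance. The main result is a lower bound. It gives problems on which maximizing the forecast has low regret, but any agent with comparable regret can be used to solve satisfiability. The better of two simple gradient methods matches the bound.

**Results:** Under the assumptions of Section 3, the optimal exponent of $N$ in the lifelong regret is as follows. The last two rows assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

| | $\alpha\le2$ | $2\le\alpha\le4$ | $\alpha\ge4$ |
|---|---|---|---|
| Unlimited computation | $\frac{\alpha+1}{2\alpha+1}$ | $\frac{\alpha+1}{2\alpha+1}$ | $\frac{\alpha+1}{2\alpha+1}$ |
| Polynomial time, $p=2$ | $\frac{\alpha+1}{2\alpha+1}$ | $\frac35$ | $\frac{\alpha+2}{2\alpha+2}$ |
| Polynomial time, $p=1$ | $\frac{\alpha+1}{2\alpha+1}$ | $\frac35$ | $\frac35$ |

For every finite $p$, a polynomial gap opens as soon as $\alpha>2$.

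**Limitations:** (a) Both the agent and its comparator use policies from the given class. (b) The hard policy classes are designed for the proof and have dimension polynomial in $N$. (c) Their performance is smooth in time, but their transition functions are not. (d) The hard problems have rewards in $[-1,1]$ when $p\le2$. For $p\ge3$, only the second moment of the return is uniformly bounded. (e) The upper bounds use knowledge of $N$ and of the constants in the assumptions.

## 2. Notation

The agent faces MDPs $\mathcal M_1,\dots,\mathcal M_N$, fixed in advance, for one episode each. They share a state set, a finite action set, a start distribution, and a number of steps $T$. Policies $\pi^\theta$ are indexed by the Euclidean unit ball $\Theta\subset\mathbb R^d$. In episode $k$, the agent deploys $\theta_k\in\Theta$ and observes a trajectory $H_k$ with return $G_k$. The expected return of $\pi^\theta$ in $\mathcal M_k$ is $J_k(\theta)$, and $J_k^*=\max_{\theta\in\Theta}J_k(\theta)$.

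Fix a rational $\alpha>0$, an integer $p\ge1$, and $L\ge4$. Positive constants $c,C$ depend only on $(\alpha,p,L)$, and in particular not on $d$. We write
$$D=\lceil\alpha\rceil,\qquad \alpha'=\alpha(1-1/p),\qquad \sigma^*=\max\{\min(\alpha,2),\alpha'\},\qquad \mathsf R(\sigma)=N^{\frac{\sigma+1}{2\sigma+1}}.$$
The *window for* $\sigma$ is $n=\lfloor N^{2\sigma/(2\sigma+1)}\rfloor$, with relative length $h=n/N$. It satisfies
$$nh^{2\sigma}\le1,\qquad Nh^\sigma\asymp N/\sqrt n\asymp\mathsf R(\sigma).\tag{1}$$

## 3. Problem Statement

A *problem* is a sequence of MDPs and a policy class that satisfy three assumptions.

**Assumption 1 (Regularity).** We have $T\le L$ and $\pi^\theta(a|s)\ge1/L$. The map $\theta\mapsto\pi^\theta(a|s)$ is $p$ times continuously differentiable, and its derivatives of orders $1,\dots,p$ along unit directions are bounded by $L$. In every episode and under every $\pi^\theta$, $\mathbb E[G_k^2]\le L$.

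**Assumption 2 (Capacity).** We have $\pi^\theta(a|s)=\langle\Phi(\theta),\varphi(s,a)\rangle$ for measurable maps $\Phi,\varphi$ into the ball of radius $L$ of a separable Hilbert space. The agent need not know these maps.

**Assumption 3 (Smooth, concave performance).** We have $J_k(\theta)=J(k/N,\theta)$ for a function $J$ on $[0,1]\times\Theta$ that is concave in $\theta$. For every $\theta$, the time derivatives of orders $0,\dots,D-1$ are bounded by $L$. The last of them is Hölder with exponent $\alpha-D+1$ and constant $L$.

The lower bound on action probabilities is condition (d) in Appendix A of Chandak et al. (2020), and it removes the need for exploration. Assumption 2 prevents an exact maximizer from overfitting. Concavity makes the stationary problem easy. Any remaining difficulty therefore comes from the drift.

The agent knows $N,d,T,\alpha,p,L$. It may *query* any pair $(s,\theta)$ to obtain $\pi^\theta(\cdot|s)$ and its derivatives up to order $p$. A *black-box agent* has no other access to the policy class. A *polynomial-time agent* also receives the source code that answers queries. Its running time, with queries at unit cost, is polynomial in $N$, $d$, and the lengths of the code and the observations. It handles real numbers to polynomially many bits. All agents may randomize.

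**Problem Statement.** For each kind of agent, find the smallest achievable worst-case lifelong regret,
$$\mathrm{Reg}=\sum_{k=1}^N\big(J_k^*-\mathbb E[J_k(\theta_k)]\big).$$

## 4. Related Work

The closest regret bounds concern finitely many arms. For two arms, Jia et al. (2023) proved the lower bound $\mathsf R(\alpha)$ at integer $\alpha$ and attained it, up to logarithms, at $\alpha\in\{1,2\}$. Suk (2024) attained this rate up to logarithms for all $\alpha$, adaptively, when the gaps are Hölder. Restarted gradient methods for drifting convex objectives were analyzed by Besbes et al. (2015). Our upper bounds and our statistical lower bound use standard techniques from this literature and from nonparametric regression. The new contribution is the computational lower bound, which shows that the exponent from finite-armed bandits does not carry over to efficient concave policy search.

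Past objectives are also extrapolated in prediction-correction methods (Bastianello et al., 2020). That analysis assumes that gradients are regular in time and that the predicted objective remains strongly convex. We assume time regularity only for values, since these are what Prognosticator models.

An accurate forecast of a concave function is approximately concave. Belloni et al. (2015) optimize such functions with a loss that grows with the dimension. Singer and Vondrák (2015) and Risteski and Li (2016) prove query lower bounds, and we borrow their idea of concealing a direction on the region that an algorithm can reach. Their oracles return corrupted values. In our problems every objective is exactly concave, the observations are unbiased, and the concealment must respect smoothness in time throughout the agent's life.

Computational-statistical tradeoffs in learning go back to Decatur et al. (2000). Blanc et al. (2025) derive them from NP-hardness by encoding a satisfying assignment with an error-correcting code. List-decodable encodings of witnesses appear in Kumar and Sivakumar (1999). We use this device to write the policy as an explicit program. Other computational barriers under non-stationarity include low-degree hardness for drifting halfspaces (Ma et al., 2026) and hardness of tracking a few recurring comparators under a hypergraphic planted-clique conjecture (Assos et al., 2026). To our knowledge, no earlier work identifies the polynomial-time regret exponent for concave objectives whose values have higher-order smoothness in time.

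## 5. Optimizing a Forecast

We first describe the agents that attain the upper bounds. The forecasting agents follow the design of Prognosticator, with local polynomial extrapolation in place of a global least-squares fit.

### 5.1 Maximizing the Forecast

For a trajectory $H$, let $P^\theta(H)$ be the product of its $T$ action probabilities under $\pi^\theta$. Then $P^\theta(H)\ge c_0:=L^{-T}$. After episode $k$, draw a Bernoulli variable $B_k$ with mean $c_0/P^{\theta_k}(H_k)$ and set
$$\hat J_k(\theta)=B_kG_kP^\theta(H_k)/c_0.$$
This is importance sampling combined with rejection sampling, a familiar tool for logged data (e.g., Dudík et al., 2012). The rejection step makes the estimates independent, even though the behavior policies depend on the data.

Fix a window $n$. In episodes $k\le D$, deploy $\theta_k=0$. For $k>D$, let $n_k=\min\{n,\lfloor(k-1)/D\rfloor\}$. For $l=1,\dots,n_k$, define
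$$\hat F_l=\sum_{i=0}^{D-1}\zeta_{l,i}\,\hat J_{k-l-in_k},\qquad \zeta_{l,i}=\prod_{\substack{0\le i'<D\\ i'\ne i}}\frac{l+i'n_k}{(i'-i)n_k}.\tag{2}$$
Each $\hat F_l$ is a Lagrange extrapolation to episode $k$, and different values of $l$ use disjoint episodes. The *exact agent* deploys a maximizer of $\sum_l\hat F_l$.

**Theorem 1 (Unlimited computation).** *Under Assumptions 1–3, the exact agent with the window for $\alpha$ has $\mathrm{Reg}\le C\,\mathsf R(\alpha)$. For all large $N$, every agent has $\mathrm{Reg}\ge c\,\mathsf R(\alpha)$ on some problem.*

*Proof.* See Appendices A.1 and B. ∎

### 5.2 Differentiating the Forecast

The *gradient agent* makes one pass over the forecasts (2). It starts from $\vartheta_1=0$, computes
$$\vartheta_{l+1}=\mathrm{Proj}_\Theta\big(\vartheta_l+\nabla\hat F_l(\vartheta_l)/\sqrt{n_k}\big),$$
and deploys the average of $\vartheta_1,\dots,\vartheta_{n_k}$.

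The *restarting agent* makes no forecast. It uses $\theta_{k+1}=\mathrm{Proj}_\Theta(\theta_k+\nabla\hat J_k(\theta_k)/\sqrt n)$ and starts again from zero every $n$ episodes.

**Theorem 2 (Efficient agents).** *Under Assumptions 1 and 3, the restarting agent with the window for $\min(\alpha,2)$ has $\mathrm{Reg}\le C\,\mathsf R(\min(\alpha,2))$. If $p\ge2$, the gradient agent with the window for $\alpha'$ has $\mathrm{Reg}\le C\,\mathsf R(\alpha')$. Hence regret $C\,\mathsf R(\sigma^*)$ is attainable in polynomial time with $O(N^2)$ black-box queries.*

*Proof.* See Appendices A.2 and A.3. ∎

## 6. Understanding the Cost of Negative Weights

Differentiating the forecast increases the bound on its bias from order $h^\alpha$ to order $h^{\alpha'}$. Our main result shows that no efficient method improves on the better of the two rates in Theorem 2.

**Theorem 3 (Computational lower bound).** *There is a constant $c>0$ for which the following hold.*

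*(a) For all large $N$, every black-box agent that makes at most $2^{N/2}$ queries has $\mathrm{Reg}\ge c\,\mathsf R(\sigma^*)$ on some problem.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, every polynomial-time agent has $\mathrm{Reg}\ge c\,\mathsf R(\sigma^*)$ on some problem, for infinitely many $N$.*

*The problems satisfy Assumptions 1–3 and have two actions, at most two steps, and dimension polynomial in $N$. In (b), queries can be answered in polynomial time. If $p\le2$, all rewards lie in $[-1,1]$.*

*Proof.* See Appendix C. ∎

We give an informal account of the construction. Let $y$ be the component of $\theta$ along a secret direction, and let $x$ be the time relative to a chosen moment. Consider
$$\varepsilon\big(y-(x/h)^2|y|\big).$$
This function is concave in $y$ and quadratic in time, so it is easy to forecast. Its maximum is at $y=0$ when $|x|>h$. When $|x|<h$, moving in the secret direction becomes profitable.

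The kink at zero would reveal the direction in advance. We therefore flatten the function on a strip $|y|\le\Delta$, and remove the flattening just before the profitable period. Flattening around a maximum can be done without losing concavity. The past then carries information about the secret only at parameters that are already correlated with it.

Three constraints limit the profit $\varepsilon$:

1. The quadratic trend must be bounded, so $\varepsilon\lesssim h^2$.
2. The flattening must disappear smoothly within time $h$, so $\varepsilon\Delta\lesssim h^\alpha$.
3. The $p$-th derivative in $y$ must be bounded, so $\varepsilon\lesssim\Delta^{p-1}$.

For $\alpha>2$, the largest feasible profit is $\varepsilon\asymp h^{\sigma^*}$. During the profitable period, secrets are exposed only through rare states, so they are learned too late.

The proof repeats this construction about $1/h$ times. A plain sum of the copies would violate the assumptions. We multiply each copy by the square of its own auxiliary coordinate, restore concavity with a quadratic penalty, and widen the strip as $|x|$ grows.

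## 7. Conclusion

Under Assumptions 1–3 and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, we have identified how far optimizing for the future can be improved. When $\alpha(1-1/p)>2$, following the gradient of a forecast has the best polynomial-time rate. Otherwise, restarted online policy gradient already has that rate. Exact maximization does strictly better whenever $\alpha>2$.

The gap arises because only performance is assumed to be smooth. If the vectors $\nabla_\theta J(t,\theta)$ are also uniformly $\alpha$-Hölder in $t$, then Property 2 in Appendix A holds with $h^\alpha$, and the gradient agent attains $\mathsf R(\alpha)$. We leave open the polynomial-time rate when $p\ge3$ and rewards are uniformly bounded.

---

# Supplementary Material

## A. Proofs for the Upper Bounds

We analyze the agents in exact arithmetic. Rounding to polynomially many bits adds only $O(1)$ to the bounds.

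**Property 1 (Independent estimates).** *The function $\hat J_k$ is independent of $\theta_k$ and the history before episode $k$. Moreover, $\mathbb E\hat J_k=J_k$, $\mathbb E\nabla\hat J_k=\nabla J_k$, and $\mathbb E\sup_\theta\|\nabla\hat J_k(\theta)\|^2\le C$. The derivatives of $J_k$ up to order $p$ along unit directions are bounded by $C$.*

*Proof.* Given the history and $\theta_k$, the law of $H_k$ is $P^{\theta_k}(H)\nu_k(dH)$, where the measure $\nu_k$ depends only on $\mathcal M_k$. On the event $B_k=1$, the trajectory therefore has sub-probability law $c_0\nu_k$, whatever the history. On the event $B_k=0$, the estimate is zero. This proves independence, and gives
$$\mathbb E\hat J_k(\theta)=\int GP^\theta\,d\nu_k=J_k(\theta),\qquad \mathbb E(B_kG_k/c_0)^2=\frac1{c_0}\int G^2d\nu_k\le\frac L{c_0^2}.$$
By the product rule, $P^\theta(H)$ has bounded derivatives up to order $p$. The remaining claims follow by differentiating under the integral. ∎

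### A.1 The Exact Agent

Let $F_l=\mathbb E\hat F_l$. The weights in (2) are at most $D^{D-1}$ in absolute value and reproduce polynomials of degree $D-1$. Their nodes lie within normalized time $Dh$ of $k/N$. Taylor's theorem gives
$$\sup_\theta|F_l(\theta)-J_k(\theta)|\le Ch^\alpha.\tag{3}$$

By Assumption 2, $\hat J_k(\theta)=\langle\Phi(\theta)^{\otimes T},X_k\rangle$. Here $X_k$ is $B_kG_k/c_0$ times the tensor product of the vectors $\varphi(s,a)$ along $H_k$. The proof of Property 1 shows that the $X_k$ are independent and that $\mathbb E\|X_k\|^2\le C$. Variances of independent Hilbert-space vectors add, so
$$\mathbb E\sup_\theta\Big|\frac1{n_k}\sum_l(\hat F_l-F_l)(\theta)\Big|\le \frac C{\sqrt{n_k}}.$$
The regret in episode $k>D$ is thus at most $C(h^\alpha+n_k^{-1/2})$. The total is at most $C(Nh^\alpha+N/\sqrt n+\sqrt N)$, which is at most $C\,\mathsf R(\alpha)$ by (1). ∎

### A.2 The Gradient Agent

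The next property is an instance of the Landau–Kolmogorov interpolation inequality.

**Property 2 (Bias of the forecast gradient).** *For all $\theta,u\in\Theta$,*
$$|\langle\nabla F_l(\theta)-\nabla J_k(\theta),\,u-\theta\rangle|\le Ch^{\alpha'}.$$

*Proof.* Let $f(a)=(F_l-J_k)(\theta+a(u-\theta))$ for $a\in[0,1]$. Then $|f|\le Ch^\alpha$ by (3), and $|f^{(p)}|\le C$ by Property 1. This settles $p=1$. For $p\ge2$, the Taylor polynomial of $f$ of degree $p-1$ at zero is bounded by $Ch^\alpha$ on $[0,h^{\alpha/p}]$. Rescale this interval to $[0,1]$. Equivalence of norms on polynomials of degree at most $p-1$ gives $h^{\alpha/p}|f'(0)|\le Ch^\alpha$. ∎

Projected ascent from zero, with step size $\eta$ and arbitrary vectors $g_l$, satisfies (Zinkevich, 2003)
$$\sum_l\langle g_l,u-\vartheta_l\rangle\le\frac1{2\eta}+\frac\eta2\sum_l\|g_l\|^2\qquad\text{for all }u\in\Theta.\tag{4}$$
Take $g_l=\nabla\hat F_l(\vartheta_l)$, and let $u$ maximize $J_k$. The iterate $\vartheta_l$ is a function of $\hat F_1,\dots,\hat F_{l-1}$, so it is independent of $\hat F_l$. Concavity of $J_k$ and Property 2 give
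$$J_k^*-\mathbb EJ_k(\vartheta_l)\le\mathbb E\langle g_l,u-\vartheta_l\rangle+Ch^{\alpha'}.$$
Average over $l$, and apply (4) and Jensen's inequality. The regret in episode $k$ is at most $C(n_k^{-1/2}+h^{\alpha'})$, and these terms sum to at most $C\,\mathsf R(\alpha')$. ∎

### A.3 The Restarting Agent

Let $\sigma=\min(\alpha,2)$ and $V(t)=\max_\theta J(t,\theta)$. Let $u_j$ maximize $J(jh,\cdot)$. Block $j\ge0$ consists of the episodes $jn<k\le\min\{(j+1)n,N\}$. By (4), Property 1 and concavity, the expected regret against $u_j$ in this block is at most $C\sqrt n$. It remains to show that the terms $V(k/N)-J(k/N,u_j)$ sum to at most $CNh^\sigma$.

If $\alpha\le1$, each term is at most $2Lh^\alpha$. If $\alpha>1$, then $V$ is $L$-Lipschitz, so the slopes $\mu_j=(V((j+1)h)-V(jh))/h$ lie in $[-L,L]$. Consider a time $t$ in a complete block $j\ge1$. Interpolate each $J(\cdot,\theta)$ linearly between $jh$ and $(j+1)h$, and extrapolate $J(\cdot,u_j)$ linearly from $(j-1)h$ and $jh$. Since $J\le V$, this gives
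$$V(t)\le V(jh)+(t-jh)\mu_j+Ch^\sigma,\qquad J(t,u_j)\ge V(jh)+(t-jh)\mu_{j-1}-Ch^\sigma.$$
The block therefore contributes at most $\frac12(n+1)h(\mu_j-\mu_{j-1})+Cnh^\sigma$, and the slope terms telescope. The first block and a possible incomplete last block contribute at most $2Lnh$ each. As $nh=Nh^2\le Nh^\sigma$, the total regret is at most $C(N/\sqrt n+Nh^\sigma)\le C\,\mathsf R(\sigma)$. ∎

## B. Proof for the Statistical Lower Bound

Both lower bounds use the following functions. Let $\psi$ vanish on $(-\infty,1]$, with $\psi''$ equal to the probability density proportional to $((z-1)(3-z))_+^{p+D+1}$. Then $\psi$ is convex, $0\le\psi'\le1$, and $\psi(z)=z-2$ for $z\ge3$. The bump
$$b(z)=1-\psi'(2|z|-1)$$
takes values in $[0,1]$, equals one on $[-1,1]$, and vanishes outside $(-2,2)$. Both functions have at least $p+D$ continuous derivatives.

Given a window, put $m=\lfloor1/(4h)\rfloor$ and $t_j=(4j-2)h$ for $1\le j\le m$. At any time, at most one of the bumps $b((t-t_j)/h)$ is nonzero, and each is nonzero in at most $4n$ episodes. Episode $k$ is *central for $j$* if $|k/N-t_j|\le h/2$. For large $N$, there are at least $mn\ge N/5$ central episodes.

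Now take the window for $\alpha$. Use one state, one step, actions $a=\pm1$, $d=1$, and $\pi^\theta(a)=(1+a\theta/2)/2$. The reward is $aY_k$, where the $Y_k\in\{\pm1\}$ are independent with means $\mu(k/N)$, and
$$\mu(t)=c_1h^\alpha\sum_j\chi_j\,b\big((t-t_j)/h\big),\qquad\chi_j\in\{\pm1\}.$$
Then $J(t,\theta)=\mu(t)\theta/2$. Since $|\mu^{(l)}|\le Cc_1h^{\alpha-l}$ for $l\le D$, all assumptions hold for small $c_1$.

Choose the signs independently and uniformly. Flipping $\chi_j$ changes the law of $(Y_k)_k$ by Kullback–Leibler divergence at most $Cc_1^2nh^{2\alpha}$, which is at most $1/2$ for small $c_1$. Pinsker's inequality gives $\mathbb E[\chi_j\theta_k]\le1/2$. An episode central for $j$ has regret $c_1h^\alpha(1-\chi_j\theta_k)/2$, whose mean is at least $c_1h^\alpha/4$. Summing and using (1) completes the proof of Theorem 1. ∎

## C. Proof for the Computational Lower Bound

If $\alpha\le2$, then $\sigma^*=\alpha$, and Appendix B proves Theorem 3. From now on, assume $\alpha>2$. Then $\sigma:=\sigma^*=\max(2,\alpha')$ is smaller than $\alpha$.

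### C.1 The Construction

Take the window for $\sigma$, with $m,t_j,\psi,b$ as in Appendix B. Set
$$\varepsilon=h^\sigma,\qquad\lambda=h^{\sigma-2},\qquad \Delta_0=h^{\alpha-\sigma},\qquad M=\begin{cases}n,&p\le2,\\1,&p\ge3.\end{cases}$$
Take $N$ large enough that $\Delta_0\le10^{-4}$.

**The flattened kink.** For $|x|\le1$, define
$$r=\sqrt{x^2+h^2},\qquad\Delta=r^{\alpha-2}/\lambda\ \ge\Delta_0,\qquad A_\pm=x^2\mp h^2\big(1-b(x/h)\big),$$
$$\Gamma(x,y)=A_+\Delta\,\psi(y/\Delta)+A_-\Delta\,\psi(-y/\Delta).$$
Since $b(x/h)<1$ requires $|x|>h$, we have $0\le A_+\le A_-=r^2-h^2b(x/h)$. Hence $\Gamma$ is nonnegative and convex in $y$, and
$$\Gamma(x,y)=0\ \text{ for }|y|\le\Delta_0,\qquad|\partial_y\Gamma|\le r^2-h^2b(x/h).\tag{5}$$

**Keys and directions.** Let $\tau=1/\lceil\sqrt M/\Delta_0\rceil$, and let $Q$ be the least prime above $64N/\tau^6$. This prime is polynomial in $N$. Read $z\in\{0,1\}^N$ as the coefficient vector of a polynomial over $\mathbb F_Q$. Let $v(z)\in\mathbb R^{Q^2}$ be $Q^{-1/2}$ times the indicator of its graph, so that $\|v(z)\|=1$. A problem is specified by *keys* $z_{j,i}\in\{0,1\}^N$ for $j\le m$ and $i\le M$.

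**The objective.** The parameter $\theta$ has $m$ blocks $(w_j,\xi_j)$. Here $w_j\in\mathbb R$ and $\xi_j=(\xi_{j,1},\dots,\xi_{j,M})$, with $\xi_{j,i}\in\mathbb R^{Q^2}$. Put
$$y_{j,i}=\sqrt M\,\langle\xi_{j,i},v(z_{j,i})\rangle,\qquad\bar y_j=\frac1M\sum_iy_{j,i},\qquad\text{so that}\quad\frac1M\sum_iy_{j,i}^2\le\|\xi_j\|^2\le1.$$
At time $t$, write $x_j=t-t_j$, $r_j=r(x_j)$, $b_j=b(x_j/h)$, and $\Lambda_j=\frac1M\sum_i\Gamma(x_j,y_{j,i})$. Define
$$f_j=2h^2w_j-2r_j^2\big(w_j^2+\|\xi_j\|^2\big)-w_j^2\Lambda_j,$$
$$J(t,\theta)=\kappa\lambda\sum_{j=1}^m\big(f_j+h^2b_jw_j^2\bar y_j\big).\tag{6}$$
The constant $\kappa\in(0,10^{-4}]$ will be chosen in Property 3.

**The policy.** There is a start state, a null state, an ordinary state $o_k$ for each $k\le N$, and a key state $(j,i,z)$ for every $j$, $i$ and $z\in\{0,1\}^N$. The actions are $a=\pm1$, and $\pi^\theta(a|s)=(1+a\,g_s(\theta))/2$. We set $g_s=0$ at the start and null states, and
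$$g_{o_k}(\theta)=g(k/N,\theta),\quad\text{where }g(t,\theta)=2\kappa\lambda\sum_jf_j,\qquad g_{(j,i,z)}(\theta)=\tfrac12w_j^2\langle\xi_{j,i},v(z)\rangle.$$

**The MDPs.** Let $K=\lceil\sqrt{n/M}\rceil$ and $q=2\kappa\varepsilon\sqrt M/K$. By (1),
$$q\le2\kappa M/n,\qquad qK^2\le4\kappa.\tag{7}$$
In episode $k$, at time $t=k/N$, the first action has no effect and earns no reward. The process moves to $o_k$ with probability $1/2$, to each $(j,i,z_{j,i})$ with probability $qb_j/M$, and otherwise to the null state. The second action $a$ earns $a$ at an ordinary state, $aK$ at a key state, and zero at the null state. Returns are undiscounted.

The mean action at state $s$ is $g_s(\theta)$. The expected return is therefore
$$\frac12g(t,\theta)+\frac{qK}{2\sqrt M}\sum_jb_jw_j^2\bar y_j,$$
which equals (6). By (7), $\mathbb EG_k^2\le\frac12+4\kappa\le1$. If $p\le2$, then $K=1$, and all rewards lie in $[-1,1]$.

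### C.2 Verifying the Assumptions

**Property 3 (Admissibility).** *For a sufficiently small constant $\kappa$, the construction satisfies Assumptions 1–3 for every choice of keys.*

*Proof.* The constants $C$ in this proof do not depend on $\kappa$. Note that $\lambda\le1$, $r^2\le2$, and $h^2\sqrt m\le1$.

*Concavity.* Fix a block and drop its index. The function $U(\xi)=h^2b\bar y-\Lambda$ is concave. By (5), $\|\nabla U\|\le r^2$, and since $U(0)=0$, also $|U|\le r^2$. The summand in (6) is $2h^2w-2r^2(w^2+\|\xi\|^2)+w^2U$. Its second derivative along $(a,\eta)$ is
$$-4r^2(a^2+\|\eta\|^2)+2a^2U+4wa\langle\nabla U,\eta\rangle+w^2\nabla^2U[\eta,\eta].$$
This is at most $r^2(-2a^2+4|a|\|\eta\|-4\|\eta\|^2)\le0$.

*Smoothness in time.* Write $\psi(z)=z_+ +e(z)$. Substituting the definitions gives
$$\lambda\big(h^2b(x/h)\,y-\Gamma(x,y)\big)=\lambda\big(h^2y-x^2|y|\big)-E(x,y),$$
$$E(x,y)=r^{\alpha-2}\big[A_+e(y/\Delta)+A_-e(-y/\Delta)\big].$$
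Thus $J/\kappa$ is a quadratic polynomial in $t$ with coefficients bounded by $C$, minus $\sum_jw_j^2M^{-1}\sum_iE(t-t_j,y_{j,i})$. Since $\sum_jw_j^2\le1$, it suffices to bound the Hölder norm of $E(\cdot,y)$ uniformly in $y$.

The function $e$ is zero on $(-\infty,0]$, equals $-z$ on $[0,1]$, and equals $-2$ on $[3,\infty)$. Hence $u\mapsto e(\exp u)$ is bounded, and so are its first $D$ derivatives. Also, $|\partial_x^l\log\Delta|\le Cr^{-l}$ for $1\le l\le D$. For $0\le l\le D$, we therefore have
$$|\partial_x^l\,e(\pm y/\Delta)|\le Cr^{-l},\qquad|\partial_x^l\,r^{\alpha-2}|\le Cr^{\alpha-2-l},\qquad|\partial_x^lA_\pm|\le Cr^{2-l}.$$
The first bound is the chain rule, and the second follows from homogeneity in $(x,h)$. The third holds because derivatives of $b(x/h)$ vanish unless $h\le|x|\le2h$.

The product rule now gives $|\partial_x^lE|\le Cr^{\alpha-l}$. For $l<D$ this is bounded. For $l=D$ it is at most $C|x|^{\alpha-D}$, where $-1<\alpha-D\le0$. Its integral over any interval of length $\delta$ is at most $C\delta^{\alpha-D+1}$. Assumption 3 thus holds with constant $C\kappa$.

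*Smoothness in the parameters.* By (5), $|\Lambda_j|$ and $\|\nabla\Lambda_j\|$ are at most $r_j^2$. For $2\le l\le p$, the $l$-th derivative of $\lambda\Lambda_j$ along $\eta=(\eta_1,\dots,\eta_M)$ is bounded by
$$C\lambda r^2\Delta^{1-l}M^{l/2-1}\sum_i\|\eta_i\|^l\le C\lambda r^2\Delta^{1-l}\|\eta\|^l,$$
because either $M=1$ or $l=2$. Next,
$$\lambda r^2\Delta^{1-l}\le\max\{\lambda r^2,\ \lambda r^2\Delta^{1-p}\},\qquad\lambda r^2\Delta^{1-p}=(\lambda r^{2-\alpha'})^p.$$
If $\alpha'\le2$, then $\lambda r^{2-\alpha'}\le2$. If $\alpha'>2$, then $\lambda r^{2-\alpha'}=(h/r)^{\alpha'-2}\le1$.

Consequently, $\lambda w_j^2\Lambda_j$ is bounded by $Cw_j^2$, and its gradient by $C|w_j|$. For $2\le l\le p$, its $l$-th derivative along a block direction $\eta^{(j)}$ is bounded by $C\|\eta^{(j)}\|^l$. The blocks are orthogonal, so their sum has value and unit directional derivatives bounded by $C$. The same holds for the linear and quadratic terms in $\lambda\sum_jf_j$. Hence $g(t,\cdot)$ and its first $p$ derivatives are bounded by $C\kappa$.

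At a key state, $|g_s|\le1/2$, and all unit directional derivatives of $g_s$ are bounded by $3$. For small $\kappa$, all action probabilities are at least $1/4$, and Assumption 1 holds.

*Capacity.* We have $g=2J-2\kappa\varepsilon\sum_jb_jw_j^2\bar y_j$ and $\varepsilon\le h$, so $|\partial_tg|\le C\kappa$. Define
$$\Phi(\theta)=\big(1,\ g(0,\theta),\ \partial_tg(\cdot,\theta),\ (w_j^2\xi_{j,i})_{j,i}\big),$$
with the third component in $L^2[0,1]$. Its norm is at most $2$ for small $\kappa$. Since $g(t,\theta)=g(0,\theta)+\langle\partial_tg(\cdot,\theta),\mathbf 1_{[0,t]}\rangle$, every action probability is the inner product of $\Phi(\theta)$ with a fixed vector of norm at most one. This proves Assumption 2. ∎

### C.3 Low Regret Requires Finding a Key

Key $(j,i)$ becomes *exposed* when the state $(j,i,z_{j,i})$ is visited. The agent *breaks* this key if, before it is exposed, the agent deploys a parameter with $|y_{j,i}|>\Delta_0$.

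**Property 4 (Regret without a break).** *For any fixed keys, if the probability of breaking some key is at most $1/2$, then $\mathrm{Reg}\ge10^{-4}\kappa N\varepsilon\ge c\,\mathsf R(\sigma^*)$.*

*Proof.* Consider an episode $k$ that is central for $j$. Then $b_j=1$, all other bumps vanish, and $h^2\le r_j^2\le5h^2/4$. The function $2h^2w-2r^2w^2$ has maximum $h^4/(2r^2)$, attained at $w=h^2/(2r^2)$. Put
$$W=\kappa\lambda\sum_{j'}\frac{h^4}{2r_{j'}^2}.$$

We first bound $J_k^*$ from below. Choose $w_{j'}=h^2/(2r_{j'}^2)$ for every $j'$. Choose $\xi_{j,i}=v(z_{j,i})/(50\sqrt M)$ for every $i$, and set the other $\xi_{j'}$ to zero. We have $2/5\le w_j\le1/2$, $\|\xi_j\|=1/50$, and $w_{j'}\le1/(18(j'-j)^2)$ for $j'\ne j$. This parameter therefore lies in $\Theta$. Each $y_{j,i}$ equals $1/50$, and (5) gives $\Gamma(x_j,y_{j,i})\le x_j^2/50\le h^2/200$. Hence
$$J_k^*\ge W+\kappa\varepsilon\Big(\frac4{25}\cdot\frac3{200}-\frac52\cdot\frac1{2500}\Big)=W+0.0014\,\kappa\varepsilon.$$

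Next, let $\rho_j$ be the fraction of the $M$ keys of block $j$ that are ever exposed. By (7), $\mathbb E\rho_j\le4nq/M\le8\kappa$. If no key is broken, Cauchy–Schwarz gives $|\bar y_j|\le\Delta_0+\sqrt{\rho_j}\,\|\xi_j\|$ at the deployed parameter. Since $\Gamma\ge0$,
$$J_k(\theta_k)\le W+\kappa\varepsilon\big(\Delta_0+\sqrt{\rho_j}\,\|\xi_j\|-2\|\xi_j\|^2\big)\le W+\kappa\varepsilon\big(\Delta_0+\rho_j/8\big).$$
Regret is always nonnegative. Its mean in episode $k$ is therefore at least
$$\kappa\varepsilon\,(0.0007-\Delta_0-\kappa)\ge0.0005\,\kappa\varepsilon.$$
There are at least $N/5$ central episodes, which proves the claim. ∎

### C.4 Evaluating the Policy Without the Keys

We use the following theorem of Guruswami and Sudan (1999). Given a set $S\subseteq\mathbb F_Q^2$ and a degree bound $N$, one can list all polynomials of degree at most $N$ whose graphs contain more than $\sqrt{N|S|}$ points of $S$, in time polynomial in $Q$, $N$ and $|S|$. Points of $S$ may share a first coordinate.

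A *test* asks whether a given string equals the key at a given position $(j,i)$.

**Property 5 (Decoding).** *Given $\xi\in\mathbb R^{Q^2}$ with $\|\xi\|\le1$, one can compute in time $\mathrm{poly}(N)$ a list containing every $z$ with $|\langle\xi,v(z)\rangle|\ge\tau$. Consequently, every query can be answered in polynomial time with $\mathrm{poly}(N)$ tests and no other knowledge of the keys. If a parameter breaks key $(j,i)$, then that key appears in the list for $\xi_{j,i}$.*

*Proof.* Let $S$ be the set of coordinates where $\xi$ has magnitude at least $\tau/(2\sqrt Q)$. Then $|S|\le4Q/\tau^2$. Coordinates outside $S$ contribute at most $\tau/2$ to $|\langle\xi,v(z)\rangle|$. If the graph of $z$ meets $S$ in $A$ points, these contribute at most $\sqrt{A/Q}$. Thus $|\langle\xi,v(z)\rangle|\ge\tau$ implies
$$A\ge\tau^2Q/4>\sqrt{4NQ/\tau^2}\ge\sqrt{N|S|},$$
where the strict inequality uses $Q>64N/\tau^6$. The cited theorem produces the list.

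Only the policy at ordinary states depends on the keys, and only through the terms $\Gamma(x_j,y_{j,i})$. For each $(j,i)$, compute the list for $\xi_{j,i}$ and test its members. If the key is found, evaluate the term directly. Otherwise $|y_{j,i}|<\sqrt M\tau\le\Delta_0$, and by (5) the term and its derivatives vanish. The last claim also follows from $\sqrt M\tau\le\Delta_0$. ∎

### C.5 Black-Box Agents

We prove Theorem 3(a). Draw the keys independently and uniformly from $\{0,1\}^N$. Fix $(j,i)$, and condition on the other keys and on the random seeds of the agent and the environment. The seeds determine when key $(j,i)$ is exposed, regardless of its value.

Simulate the interaction using Property 5, answering “no” to every test of key $(j,i)$. Whenever a parameter is deployed, also test the list for its component $\xi_{j,i}$. Stop just before the key is exposed, or if the query budget is exceeded.

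This simulation does not depend on $z_{j,i}$, and it tests at most $(2^{N/2}+N)\,\mathrm{poly}(N)$ strings. If $z_{j,i}$ is not among them, the real interaction agrees with the simulation until exposure, and the key is not broken. By a union bound, the probability of breaking any key is at most
$$mM\,(2^{N/2}+N)\,\mathrm{poly}(N)\,2^{-N}.$$
This is at most $1/2$ for large $N$. Some fixed choice of keys therefore meets the hypothesis of Property 4. ∎

### C.6 Polynomial-Time Agents

We prove Theorem 3(b). Let $\mathcal U_N$ be the set of Boolean formulas of at most $N$ bits that have exactly one satisfying assignment. The key of such a formula is this assignment, padded with zeros to length $N$. Place one formula at each position $(j,i)$. A test can be answered by evaluating that formula and checking the padding. By Property 5, the policy then has a polynomial-time program that can be written from the formulas alone.

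Suppose that a polynomial-time agent has regret below the bound of Property 4 on all such problems, for all large $N$. Fix a nonempty $\mathcal U'\subseteq\mathcal U_N$, and draw the $mM$ formulas independently and uniformly from it. By Property 4, the agent breaks a key with probability above $1/2$. Hence the key at some fixed position $(j,i)$ is broken with probability at least $1/(2mM)$.

Treat the formula at this position as an input, and treat the other formulas and their keys as advice. The interaction can be simulated in polynomial time up to the exposure of key $(j,i)$, because that key is not needed earlier. Decode each deployed parameter and test the resulting candidates. Whenever key $(j,i)$ is broken, this finds the satisfying assignment of the input. With enough bits of sampling precision, the success probability is at least $1/(4mM)$.

By averaging, we can fix the advice and all random bits. This gives a circuit that solves at least a $1/(4mM)$ fraction of $\mathcal U'$. Its size is bounded by a polynomial in $N$ that does not depend on $\mathcal U'$.

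Start with $\mathcal U'=\mathcal U_N$, and repeat the argument on the formulas that remain unsolved. Since $|\mathcal U_N|\le2^{N+1}$, none remain after $O(mMN)$ rounds. Combining the circuits, and verifying their outputs, gives a polynomial-size circuit that finds the satisfying assignment of every formula in $\mathcal U_N$.

Finally, Valiant and Vazirani (1986) give a randomized polynomial-time map that preserves unsatisfiability and sends each satisfiable formula to a uniquely satisfiable one with inverse-polynomial probability. Compose this map with our circuits. Polynomially many repetitions make the error probability smaller than the reciprocal of the number of inputs of a given length, so one choice of random bits works for all of them. Thus SAT has polynomial-size circuits, and $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎
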